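\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HI}{\mathcal{H}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
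\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\HH}{\textnormal{H}}
\newcommand{\T}{\textnormal{T}}

\begin{document}

\title{Characterizing the Complex Constraint Sets and Norms\\ for Which Banach's Theorem Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banach's theorem says that a symmetric multilinear form attains its largest modulus over the Euclidean sphere when all its arguments coincide. Among real norms this property singles out the Euclidean ones, but among complex norms it does not. In this paper we characterize the compact phase-invariant subsets of $\C^n$ on which the theorem holds for symmetric tensors of every order, or equivalently of order two. The subsets of the unit sphere with this property fall into two explicit families: one comes from real subspaces, and the other from removing pairwise disjoint Hermitian cones from a complex subspace. A general set has the property if and only if each of its contact sets with a circumscribed Hermitian ellipsoid belongs to one of these families. As a consequence, every complex Banach space on which Banach's theorem holds for bilinear forms is within Banach--Mazur distance $\sqrt2$ of a Hilbert space, and $\sqrt2$ is best possible. In finite dimensions, the theorem holds for both a norm and its dual only if the norm is Euclidean. Finally, we apply the results to Hermitian quadratic constraints and to radar waveform design.
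\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper is about the constraint sets over which a complex form can be maximized by separating its variables. Given a symmetric tensor $\HI\in\C^{n^d}$ and a compact set $K\subset\C^n$, the identity in question is
\begin{equation}\label{eq:banach}
\max_{\bx^1,\dots,\bx^d\in K}|\HI(\bx^1,\dots,\bx^d)|=\max_{\bx\in K}|\HI(\underbrace{\bx,\dots,\bx}_d)|.
\end{equation}
For the Euclidean sphere or ball this is the theorem of Banach~\cite{B38}. It is the reason why a symmetric tensor has a symmetric best rank-one approximation~\cite{CHLZ12,F13}, and why the geometric measure of entanglement of a symmetric state can be computed from symmetric product states~\cite{HKWGG09,FW20}. It also allows block coordinate methods to be used without loss of optimality. Jiang, Li and Zhang~\cite{JLZ16} carried the theorem over to real-valued conjugate forms. They showed that it fails for conjugate partial-symmetric tensors in general, asked for conditions that restore it, and proved it for sums of squares. Their constraint set is always the sphere. In their radar application, the similarity constraint is accordingly moved into the objective as a penalty. This leaves the other half of the question: {\em On which constraint sets is Banach's theorem true?}

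For real norms the answer has long been known. Ben\'itez and Sarantopoulos~\cite{BS93} proved that a real normed space satisfies~\eqref{eq:banach} for all symmetric bilinear forms only if it is an inner product space. The complex analogue of their theorem is false. The identity holds on the bidisc, and more generally on the product of a complex Hilbert ball and a disc; see~\cite{H75,T84,BS93}. Much of the related literature estimates the ratio between the two sides of~\eqref{eq:banach}, known as the polarization constant, for particular spaces or for large $d$; see~\cite{D99,DGR22}. We are not aware of a description of the complex norms for which the ratio is always one. Nor have we found an answer to a more basic question: {\em Must a complex Banach space that satisfies Banach's theorem be isomorphic to a Hilbert space?}

We answer both questions. Since phases do not affect~\eqref{eq:banach}, we take $K$ to be phase-invariant. We ask that~\eqref{eq:banach} hold for all orders, which turns out to be the same as asking it for $d=2$. The main contributions are the following.
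\begin{enumerate}
\item A subset of the unit sphere satisfies Banach's theorem if and only if it is {\em round}. This means that it consists of the unit vectors of a real subspace, up to phases, or else of the unit vectors of a complex subspace that avoid a family of pairwise disjoint cones $\{\bx^{\HH}Q_i\bx>0\}$ (Theorem~\ref{thm:sphere}).
\item A general compact set spanning $\C^n$ satisfies Banach's theorem if and only if the maximizers of each positive definite Hermitian form over it make up a round set. Equivalently, every complex quadratic form is dominated by a Hermitian form with the same maximum over the set (Theorem~\ref{thm:general}).
\item Every complex Banach space, of finite or infinite dimension, that satisfies Banach's theorem for bilinear forms is within distance $\sqrt2$ of a Hilbert space, and the constant is sharp (Theorem~\ref{thm:distance}). In finite dimensions, the Euclidean norms are exactly those for which the theorem holds in the space and in its dual (Theorem~\ref{thm:dual}).
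\end{enumerate}

Several ingredients have classical precedents. Hermitian cones appear in H\"ormander's approach to Banach's theorem through Grace's theorem~\cite{H54}. For $n=2$, round sets are the `Swiss cheeses' that Banchoff~\cite{B70} met in his study of the two-piece property. In Section~\ref{sec:distance} we use an optimality condition for ellipsoids that goes back to Ader~\cite{A38}. The central new step is the classification in arbitrary dimension in Section~\ref{sec:sphere}, which assumes no smoothness or algebraicity.

Section~\ref{sec:preparation} fixes the notation and reduces the problem to matrices. Subsets of the sphere are classified in Section~\ref{sec:sphere}, and general sets are treated in Section~\ref{sec:general}. Section~\ref{sec:distance} contains the results on normed spaces. We give applications in Section~\ref{sec:application} and a summary in Section~\ref{sec:conclusion}.

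\section{Preparation}\label{sec:preparation}

Vectors are written in boldface, tensors in calligraphic letters, and $\|\cdot\|$ is the Euclidean norm of a vector or a matrix. A tensor $\HI\in\C^{n^d}$ is symmetric if its entries are invariant under permutations of the indices, and $\HI(\bx^1,\dots,\bx^d)$ denotes its multilinear form. A Hermitian matrix $Q$ defines the Hermitian form $q(\bx,\by):=\bx^{\HH}Q\by$, and we write $q(\bx):=q(\bx,\bx)$.

The point of the projective space $\PP^{n-1}$ spanned by $\bx\ne0$ is denoted by $[\bx]$. For a set $A$ of vectors we let $[A]:=\{[\bx]:\bx\in A,\,\bx\ne0\}$, and for $C\subset\PP^{n-1}$ we let $\wh C:=\{\bx\ne0:[\bx]\in C\}\cup\{0\}$. We say that $C$ spans a subspace if $\wh C$ does. The sets $\{q=0\}$ and $\{q>0\}$ are regarded as subsets of $\PP^{n-1}$. The latter is connected, as one sees by shrinking the components along the nonpositive eigenspaces of $Q$.

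\subsection{Constraint sets and the Banach property}

\begin{definition}\label{def:banach}
A constraint set is a compact set $K\subset\C^n$ that contains a nonzero vector and satisfies $e^{\ii\theta}K=K$ for all $\theta\in\R$. It has the Banach property if~\eqref{eq:banach} holds for every $d\ge2$ and every symmetric $\HI\in\C^{n^d}$.
\end{definition}

The property is preserved by invertible linear maps and by conjugation. It does not change if $\C^n$ is replaced by the span of $K$. For $d=2$ the identity has a convenient dual form, in which we write $\bx\vee\by:=\frac12(\bx\by^{\T}+\by\bx^{\T})$.

\begin{lemma}\label{lem:dualform}
A constraint set $K$ satisfies~\eqref{eq:banach} for all symmetric matrices if and only if
\begin{equation}\label{eq:dualform}
\bx\vee\by\in\conv\{\bz\bz^{\T}:\bz\in K\},\quad\forall\,\bx,\by\in K.
\end{equation}
\end{lemma}
\begin{proof}
The convex hull is compact. By separation, \eqref{eq:dualform} says that $\re\bx^{\T}P\by\le\max_{\bz\in K}\re\bz^{\T}P\bz$ for all $\bx,\by\in K$ and all symmetric $P$. Phase invariance turns real parts into moduli.
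\end{proof}

\subsection{Circles and bisectors}

We identify $[\bx]$ with the projector $\Pi(\bx):=\bx\bx^{\HH}/\|\bx\|^2$. A {\em line} is a set $[L]$, where $L$ is a two-dimensional complex subspace. Its projectors form an ordinary sphere in the three-dimensional affine space of Hermitian matrices on $L$ with unit trace. A {\em circle} is a plane section of this sphere with more than one point. For instance, $[\R\bx+\R\by]$ is a circle whenever $\bx$ and $\by$ are linearly independent. If a Hermitian form is nonzero on $L$ and vanishes at two points of $[L]$, then its zero set in $[L]$ is a circle.

For linearly independent unit vectors $\bx,\by$, the {\em midpoint} and the {\em bisector} are
$$
M(\bx,\by):=\frac{\Pi(\bx)+\Pi(\by)}2,\qquad
G(\bx,\by):=\left\{[\bz]\in[\C\bx+\C\by]:|\bz^{\HH}\bx|=|\bz^{\HH}\by|\right\}.
$$
The bisector is the great circle cut out by the perpendicular bisector plane of the chord from $\Pi(\bx)$ to $\Pi(\by)$. Hence any circle through $[\bx]$ and $[\by]$ meets $G(\bx,\by)$ exactly at the centers of its two arcs, and $M(\bx,\by)$ lies strictly between these two points.

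\begin{lemma}\label{lem:bisector}
Let $\bx,\by$ be linearly independent unit vectors, and let $p_j>0$ with $\sum_jp_j=1$.\\
(i) If $\bx\vee\by=\sum_jp_j\bz_j\bz_j^{\T}$ with $\|\bz_j\|\le1$, then
\begin{equation}\label{eq:bisector}
\|\bz_j\|=1\ \mbox{ and }\ [\bz_j]\in G(\bx,\by)\ \mbox{ for all }j,\qquad \sum_jp_j\Pi(\bz_j)=M(\bx,\by).
\end{equation}
(ii) If~\eqref{eq:bisector} holds, then $\bx\vee\by=\sum_jp_j\bz_j\bz_j^{\T}$ after the $\bz_j$ are multiplied by suitable phases.
\end{lemma}
\begin{proof}
Multiplying $\by$ by a phase and each $\bz_j$ by its square root, we may assume that $\bx^{\HH}\by\ge0$. After a unitary change of coordinates, $\bx=\alpha\be_1+\ii\beta\be_2$ and $\by=\alpha\be_1-\ii\beta\be_2$, where $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. Then
$$
\bx\vee\by=M(\bx,\by)=\alpha^2\be_1\be_1^{\T}+\beta^2\be_2\be_2^{\T},\qquad G(\bx,\by)=[\R\be_1+\R\be_2].
$$
This gives (ii). In (i), adding the first two diagonal entries yields $\sum_jp_j(z_{j1}^2+z_{j2}^2)=1$. As $\|\bz_j\|\le1$, every $\bz_j$ must be a unit vector in $\R\be_1+\R\be_2$, and~\eqref{eq:bisector} follows.
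\end{proof}

\subsection{Reduction to matrices}

In the Euclidean case, one can prove Banach's theorem by repeatedly replacing two arguments with two copies of one vector; cf.~\cite{CHLZ12,HKWGG09}. This strategy can be made to work on every constraint set. Statement (iii) below is the identity established for the sphere in~\cite{JLZ16}.

\begin{proposition}\label{prop:order}
For a constraint set $K$, the following are equivalent:\\
(i) Identity~\eqref{eq:banach} holds for all symmetric matrices;\\
(ii) $K$ has the Banach property;\\
(iii) For every $d$ and every conjugate partial-symmetric tensor of the form $\F=\sum_{k=1}^m\ov{\HI_k}\otimes\HI_k$, with $\HI_k\in\C^{n^d}$ symmetric,
$$
\max_{\bx\in K}\F(\underbrace{\ov\bx,\dots,\ov\bx}_d,\underbrace{\bx,\dots,\bx}_d)
=\max_{\bx^1,\dots,\bx^{2d}\in K}\re\F(\ov{\bx^1},\dots,\ov{\bx^d},\bx^{d+1},\dots,\bx^{2d}).
$$
\end{proposition}
\begin{proof}
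Assume (i), and suppose that the left hand side of~\eqref{eq:banach} is positive. Its maximizers form a compact set of tuples of nonzero vectors. Among them keep those with the largest $\prod_k\|\bx^k\|$, and among these choose one with the largest $\|\sum_k\Pi(\bx^k)\|$.

Suppose that two of its entries, say $\bx^1$ and $\bx^2$, are linearly independent. By Lemma~\ref{lem:dualform}, $\bx^1\vee\bx^2=\sum_jp_j\bz_j\bz_j^{\T}$ is a convex combination with $p_j>0$ and $\bz_j\in K$. Thus
$$
\HI(\bx^1,\dots,\bx^d)=\sum_jp_j\HI(\bz_j,\bz_j,\bx^3,\dots,\bx^d),
$$
and each tuple $(\bz_j,\bz_j,\bx^3,\dots,\bx^d)$ is again a maximizer. The first selection rule gives $\|\bz_j\|^2\le\|\bx^1\|\|\bx^2\|$. After scaling, Lemma~\ref{lem:bisector}(i) shows that equality holds, and that $\Pi(\bx^1)+\Pi(\bx^2)$ is the average of the matrices $2\Pi(\bz_j)$ with weights $p_j$. These matrices are not all equal, because their average has rank two. By strict convexity, one of the new tuples violates the second selection rule. Hence all the $\bx^k$ are proportional, and the longest one attains the same value on the right hand side of~\eqref{eq:banach}. This proves (ii).

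Next let $\bh:=(\HI_1,\dots,\HI_m)$, a multilinear map with values in $\C^m$. By the Cauchy--Schwarz inequality, the two sides in (iii) are the maxima of $\|\bh(\bx,\dots,\bx)\|^2$ and of $\|\bh(\bx^1,\dots,\bx^d)\|^2$. Applying (ii) to $\bc^{\HH}\bh$ for all unit vectors $\bc$ gives (iii). Finally, (iii) with $m=1$ and $d=2$ is (i).
\end{proof}

\section{Constraint sets on the unit sphere}\label{sec:sphere}

\subsection{Round sets}

\begin{definition}\label{def:round}
A nonempty set $C\subset\PP^{n-1}$ is called round if it is of one of the following types:\\
(R) $C=[V]$ for a real subspace $V\subset\C^n$;\\
(H) $C=\{[\bx]\in[E]:q_i(\bx)\le0\mbox{ for all }i\in I\}$, where $E$ is a complex subspace and the $q_i$ are Hermitian forms whose positive sets $\{q_i>0\}\cap[E]$ are pairwise disjoint. The index set $I$ may be empty or infinite.
\end{definition}

Round sets are closed, and the definition does not involve the inner product. A nonempty intersection of a round set with a projective subspace is round and of the same type. For type (H) we shall often use the following fact: every nonempty connected subset of $[E]\setminus C$ lies in a single set $\{q_i>0\}$.

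\begin{theorem}\label{thm:sphere}
A constraint set $K$ contained in the unit sphere has the Banach property if and only if $[K]$ is round.
\end{theorem}

\begin{example}
For any Hermitian form $q$, the sets $\{q\le0\}$ and $\{q=0\}$ are round whenever they are nonempty; the second is defined by the pair $q,-q$. For $n=2$, one may remove from the Riemann sphere any family of pairwise disjoint open discs. Thus Banach's theorem holds even on an Apollonian gasket.
\end{example}

For type (R), the `if' part of the theorem also follows from the real version of Banach's theorem. The main point is that there are no examples beyond the two types. The proof passes through an intermediate property.

\subsection{The midpoint property}

\begin{definition}\label{def:midpoint}
A closed set $C\subset\PP^{n-1}$ has the midpoint property if
$$
M(\bx,\by)\in\conv\{\Pi(\bz):[\bz]\in C\cap G(\bx,\by)\}
$$
for all linearly independent unit vectors $\bx,\by\in\wh C$.
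\end{definition}

By Lemmas~\ref{lem:dualform} and~\ref{lem:bisector} and Proposition~\ref{prop:order}, a constraint set $K$ in the unit sphere has the Banach property exactly when $[K]$ has the midpoint property. Theorem~\ref{thm:sphere} is therefore equivalent to the next statement.

\begin{proposition}\label{prop:midpoint}
A nonempty closed subset of $\PP^{n-1}$ has the midpoint property if and only if it is round.
\end{proposition}

Let us first prove the `if' part. Take two distinct points $[\bx],[\by]$ of a round set $C$. If $C=[V]$, we may choose $\bx,\by\in V$. Then $C$ contains the circle $[\R\bx+\R\by]$, and the centers of its two arcs have $M(\bx,\by)$ in their convex hull.

Let $C$ be of type (H), and suppose that the property fails for this pair. In the plane of the bisector there is then a closed half-plane that contains $M(\bx,\by)$ and no point of $C$. It meets the bisector in a connected set $J$ whose convex hull contains $M(\bx,\by)$. Since $J$ lies in a single set $\{q_i>0\}$, we get $\tr(Q_iM(\bx,\by))>0$. This contradicts $q_i(\bx)\le0$ and $q_i(\by)\le0$.

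For the `only if' part we start with some elementary consequences of Definition~\ref{def:midpoint}.

\begin{lemma}\label{lem:basic}
Let $C$ have the midpoint property.\\
(i) The property is inherited by $C\cap[E]$ for every complex subspace $E$, and by $C\cap\{q=0\}$ for every Hermitian form $q$ with $q\le0$ on $\wh C$.\\
(ii) $C$ is connected, and so is its intersection with every line.\\
(iii) If $C$ lies in a circle and has at least two points, then it is the whole circle.\\
Moreover, a Hausdorff limit of nonempty sets with the midpoint property has this property.
\end{lemma}
\begin{proof}
Write $M(\bx,\by)=\sum_jp_j\Pi(\bz_j)$ as in Definition~\ref{def:midpoint}, with $p_j>0$ and $\|\bz_j\|=1$.

(i) The $\bz_j$ lie in the span of $\bx$ and $\by$. If $q(\bx)=q(\by)=0$, then $\sum_jp_jq(\bz_j)=0$, and so every $q(\bz_j)$ vanishes.

(ii) Suppose that $C$ is the union of two disjoint nonempty closed sets. Choose $[\bx]$ in one and $[\by]$ in the other so that $|\bx^{\HH}\by|$ is largest. Since
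$$
\sum_jp_j|\bz_j^{\HH}\bx|^2=\frac{1+|\bx^{\HH}\by|^2}2>|\bx^{\HH}\by|^2,
$$
some $j$ has $|\bz_j^{\HH}\bx|=|\bz_j^{\HH}\by|>|\bx^{\HH}\by|$. This is impossible whichever of the two sets contains $[\bz_j]$. The statement on lines follows from (i).

(iii) Otherwise let $[\bx],[\by]$ be the ends of an open arc of the complement. The bisector meets the circle in two points, and both are needed to represent $M(\bx,\by)$. One of them lies in that arc, a contradiction.

For the last statement, three points $\bz_j$ suffice by Carath\'eodory's theorem, and we can pass to the limit in the points and the weights.
\end{proof}

\subsection{Proof of the classification}

We first treat sets that satisfy a Hermitian equation. For these, Lemma~\ref{lem:basic}(iii) becomes an algebraic closure rule.

\begin{lemma}\label{lem:quadric}
Suppose that $C$ has the midpoint property, spans $\C^n$, and lies in $\{q=0\}$ for a nonzero Hermitian form $q$. Then either $C=\{q=0\}$, or $C=[V]$ for a real subspace $V$.
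\end{lemma}
\begin{proof}
Call a vector $\bu$ {\em null} if $q(\bu)=0$. If $\bu,\bu'\in\wh C$ and $q(\bu,\bu')\ne0$, then the null vectors in their span form a circle. By Lemma~\ref{lem:basic}(i) and (iii),
\begin{equation}\label{eq:rule}
\bu,\bu'\in\wh C,\ \ q(\bu,\bu')\ne0\quad\Longrightarrow\quad\mbox{all null vectors of $\C\bu+\C\bu'$ lie in $\wh C$}.
\end{equation}
As $C$ spans and $q\ne0$, we can fix $\bx,\by\in\wh C$ with $q(\bx,\by)=\ii$. Put
$$
N:=\{\bu:q(\bx,\bu)=0\},\qquad A:=\{\bu\in\wh C:q(\bx,\bu)=\ii\},\qquad W:=A+\C\bx-\by\subset N.
$$
The set $[A]=C\setminus[N]$ is dense in $C$. Indeed, let $[\bz]\in C\cap[N]$. The line through $[\bz]$ and $[\by]$ meets $[N]$ only at $[\bz]$, and it meets $C$ in a connected set with at least two points.

Rule~\eqref{eq:rule} gives $A+\R\bx=A$. Moreover, $q(\bu+t\bx)=q(\bu)+2\im t$ whenever $q(\bx,\bu)=\ii$. It follows that
\begin{equation}\label{eq:A}
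A=\{\by+\bw:\bw\in W,\ q(\by+\bw)=0\}.
\end{equation}
It also follows that $W$ is closed, because a vector $\bu$ with $q(\bx,\bu)=\ii$ belongs to $A+\C\bx$ if and only if $\bu-\frac{\ii}2q(\bu)\bx\in A$.

We claim that for $\bw,\bw'\in W$,
\begin{equation}\label{eq:lines}
\bw+\tau(\bw'-\bw)\in W\quad\mbox{for all }\tau\in\R,\mbox{ and for all }\tau\in\C\mbox{ if }q(\bw'-\bw)\ne0.
\end{equation}
Choose $\bu,\bu'\in A$ congruent to $\by+\bw$ and $\by+\bw'$ modulo $\C\bx$, and let $c:=q(\bu,\bu')$. Then $-2\re c=q(\bu'-\bu)=q(\bw'-\bw)$. Replacing $\bu'$ by $\bu'+s\bx$ with $s\in\R$ changes $c$ to $c-\ii s$, so $\im c$ is at our disposal. The vector $(1-\tau)\bu+\tau\bu'$ is null if and only if
\begin{equation}\label{eq:null}
\re(\tau c)=|\tau|^2\re c.
\end{equation}
If this holds with $c\ne0$, then the vector lies in $A$ by~\eqref{eq:rule}, and so $\bw+\tau(\bw'-\bw)\in W$. When $\re c=0$, we take $\im c\ne0$, and~\eqref{eq:null} holds for every real $\tau$. When $\re c\ne0$, we can solve~\eqref{eq:null} for $\im c$ for each nonreal $\tau$, and the real values of $\tau$ follow because $W$ is closed. This proves~\eqref{eq:lines}. Since $0\in W$, the set $W$ is a real subspace.

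Suppose that $q(\bw)=0$ for all $\bw\in W$. By~\eqref{eq:A}, $A=\by+W_0$ with $W_0:=\{\bw\in W:\re q(\by,\bw)=0\}$. Taking the closure of $[A]$ gives $C=[\R\by+W_0]$.

Otherwise the vectors with $q(\bw)\ne0$ are dense in $W$, and~\eqref{eq:lines} shows that $W$ is a complex subspace. As $C$ spans $\C^n$ and lies in $[\C\by+W]$, we get $W=N$. By~\eqref{eq:A}, $C$ contains $\{q=0\}\setminus[N]$. This set is dense in $\{q=0\}$, since the line joining $[\by]$ to a null point of $[N]$ contains a circle of null points through both. Hence $C=\{q=0\}$.
\end{proof}

Next we show that a larger set with the midpoint property cannot touch a Hermitian quadric along a spanning set of type (R), unless that set is the whole quadric.

\begin{lemma}\label{lem:touch}
Suppose that $C$ has the midpoint property and that $q\le0$ on $\wh C$ for a nonzero Hermitian form $q$. If $C\cap\{q=0\}=[V]$, where $V$ is a real subspace with $V+\ii V=\C^n$, then either $C=[V]$ or $[V]=\{q=0\}$.
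\end{lemma}
\begin{proof}
Let $W:=V\cap\ii V$ and $b:=\dim_{\R}V/W=\dim_{\C}\C^n/W$. Since $q$ vanishes on $V$, its restriction to $V\times V$ is $\ii$ times a real skew-symmetric form. Applying this to $\bw$ and $\ii\bw$, we see that $q(\bw,\cdot)=0$ for all $\bw\in W$. As $q\ne0$, we have $b\ge2$. If $b=2$, then $q$ is a nonzero form on $\C^n/W=\C^2$ that vanishes on $V/W=\R^2$, and therefore $\{q=0\}=[V]$.

Assume that $b\ge3$ and that some $\by\in\wh C$ has $q(\by)<0$. We shall reach a contradiction. Write $\by=\ba_1+\ii\ba_2$ with $\ba_1,\ba_2\in V$. Then $q(\ba_1,\ba_2)=\ii\beta$ with $\beta>0$, so $\ba_1,\ba_2$ are independent in $V/W$. Choose $\ba_3\in V$ independent of them in $V/W$. Subtracting real multiples of $\ba_1$ and $\ba_2$, we can arrange that $q(\ba_1,\ba_3)=q(\ba_2,\ba_3)=0$. The three vectors are independent over $\C$, and their complex span meets $V$ in their real span.

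Write $(u,t)$ for the point $[\ba_1+u\ba_2+t\ba_3]$. The value of $q$ on this representative is $-2\beta\im u$. Hence every point $(u,t)\in C$ has $\im u\ge0$, and a point with $\im u=0$ belongs to $C$ if and only if $t$ is real.

Consider the line through $[\by]=(\ii,0)$ and $(0,1)\in C$. Its only point with two real coordinates is $(0,1)$. By Lemma~\ref{lem:basic}(ii), there are points $(u_k,t_k)\in C$ on this line that converge to $(0,1)$ and have $\im u_k>0$. Let $L_k$ be the line through $(u_k,t_k)$ and $(\re u_k,2)\in C$. Its equation is
$$
u=\re u_k+\sigma_k(t-2),\qquad\mbox{where }\ \sigma_k:=\frac{\ii\im u_k}{t_k-2}\to0\ \mbox{ and }\ \frac{\sigma_k}{|\sigma_k|}\to-\ii.
$$
Along a subsequence, $C\cap L_k$ has a Hausdorff limit $C_0$, which has the midpoint property. This limit contains $(0,1)$ and $(0,2)$. It lies in the intersection of $C$ with the line $u=0$, which is the circle $[\R\ba_1+\R\ba_3]$. By Lemma~\ref{lem:basic}(iii), $C_0$ is the whole circle. In particular, there are points $(u_k',t_k')\in C\cap L_k$ that converge to $(0,3)$. For these points,
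$$
0\le\frac{\im u_k'}{|\sigma_k|}=\im\left(\frac{\sigma_k}{|\sigma_k|}(t_k'-2)\right)\to-1,
$$
which is absurd.
\end{proof}

We can now finish the `only if' part of Proposition~\ref{prop:midpoint}. Passing to the span, we assume that $C$ spans $\C^n$. If a nonzero Hermitian form vanishes on $\wh C$, then $C$ is round by Lemma~\ref{lem:quadric}. Otherwise the convex hull $Z$ of the projectors of $C$ has an interior point $S_0$ in the affine space of Hermitian matrices with unit trace. Such a point is positive definite.

Take any $[\bv]\notin C$. The matrix $\Pi(\bv)$ has rank one, so it does not belong to $Z$. The open segment from $S_0$ to $\Pi(\bv)$ therefore crosses the boundary of $Z$ at a positive definite matrix $S$. A supporting hyperplane at $S$ gives a Hermitian form $q$ with
$$
q\le0\ \mbox{ on }\wh C,\qquad \tr(QS)=0,\qquad \tr(QS_0)<0,\qquad q(\bv)>0.
$$
The matrix $S$ is a convex combination of projectors from $C\cap\{q=0\}$, so this set spans $\C^n$. It has the midpoint property by Lemma~\ref{lem:basic}(i), and it differs from $C$. Lemmas~\ref{lem:quadric} and~\ref{lem:touch} show that it equals $\{q=0\}$.

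Thus $\{q>0\}$ is a connected open set that contains $[\bv]$, avoids $C$, and has its boundary in $C$. It is the connected component of $[\bv]$ in the complement of $C$. Since distinct components are disjoint, $C$ is of type (H). This completes the proofs of Proposition~\ref{prop:midpoint} and Theorem~\ref{thm:sphere}. We note for later use that round sets are connected, by Lemma~\ref{lem:basic}(ii).

\section{General constraint sets}\label{sec:general}

For a constraint set $K$ and a positive definite Hermitian form $q$, let $K_q$ be the set of maximizers of $q$ over $K$. It is the set along which $K$ touches the smallest ellipsoid $\{\bx:q(\bx)\le\rho\}$ that contains it. These contact sets decide the Banach property.

\begin{theorem}\label{thm:general}
For a constraint set $K$ that spans $\C^n$, the following are equivalent:\\
(i) $K$ has the Banach property;\\
(ii) $[K_q]$ is round for every positive definite Hermitian form $q$;\\
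(iii) For every complex symmetric matrix $P$, there is a Hermitian form $q$ such that
\begin{equation}\label{eq:dominate}
|\bz^{\T}P\bz|\le q(\bz),\quad\forall\,\bz\in\C^n,
\end{equation}
and $\max_{\bz\in K}q(\bz)=\max_{\bz\in K}|\bz^{\T}P\bz|$.
\end{theorem}

Statement (iii) says that, for each single matrix, the identity on $K$ is inherited from a Hermitian ellipsoid or cylinder around $K$.

To prove the theorem, let us call two nonempty closed sets $C,D\subset\PP^{n-1}$ {\em linked} if the convex hulls of their projectors intersect. Equivalently, there is a nonzero matrix
\begin{equation}\label{eq:linked}
S=\sum_j\by_j\by_j^{\HH}=\sum_i\bx_i\bx_i^{\HH}\qquad\mbox{with }\by_j\in\wh C\mbox{ and }\bx_i\in\wh D.
\end{equation}
In that case both families of vectors span the range of $S$. If the two sets are not linked, then strict separation gives a Hermitian form that is negative on $C$ and positive on $D$.

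\begin{lemma}\label{lem:meet}
Two linked round sets have a common point.
\end{lemma}
\begin{proof}
Intersecting both sets with the range of $S$ and changing coordinates, we may assume that $S$ is the identity matrix on $\C^n$. Both sets then span $\C^n$.

Suppose that one of them, say $C$, is of type (H). If the connected set $D$ avoids $C$, then it lies in one of the sets $\{q>0\}$ that define $C$. The two expressions in~\eqref{eq:linked} give $\tr(QS)\le0$ and $\tr(QS)>0$, which is impossible.

It remains to consider $C=[V_1]$ and $D=[V_2]$. Both real subspaces have dimension at least $n$. If one has larger dimension, then they share a nonzero vector. Otherwise $V_1=A\R^n$ with $A$ invertible, and up to phases $\by_j=A\bc_j$ with $\bc_j\in\R^n$. Thus $I=ARA^{\HH}$, where $R=\sum_j\bc_j\bc_j^{\T}$ is real and positive definite. Hence $V_1=U_1\R^n$ for the unitary matrix $U_1=AR^{1/2}$. In the same way $V_2=U_2\R^n$.

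Let $U:=U_1^{\HH}U_2$. The matrix $U^{\T}U$ is symmetric and unitary, so its real and imaginary parts are commuting real symmetric matrices. It therefore has a real eigenvector $\bc$, with eigenvalue $e^{2\ii\theta}$ say. Then $U\bc=e^{2\ii\theta}\,\ov U\bc$, which means that $e^{-\ii\theta}U\bc$ is real. Consequently $[U_2\bc]\in[V_1]\cap[V_2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume (i). After a linear change of coordinates, $q(\bx)=\|\bx\|^2$, and after scaling $K$ its maximum is $1$. Lemmas~\ref{lem:dualform} and~\ref{lem:bisector}(i) show that $[K_q]$ has the midpoint property. By Proposition~\ref{prop:midpoint} it is round, which is (ii).

If~\eqref{eq:dominate} holds, then polarization and the parallelogram law give
\begin{equation}\label{eq:polar}
|\bx^{\T}P\by|\le\frac{q(\bx+\by)+q(\bx-\by)}4=\frac{q(\bx)+q(\by)}2.
\end{equation}
Hence (iii) implies (i), by Proposition~\ref{prop:order}.

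Finally assume (ii). Since $K$ spans, the positive semidefinite forms that are bounded on $K$ by a given constant form a compact set. It thus suffices to prove (iii) for invertible $P$ and then take limits. For the same reason, we can choose $q$ to minimize $\nu:=\max_Kq$ subject to~\eqref{eq:dominate}. This form is positive definite: if $q(\bx)=0$, then~\eqref{eq:polar}, applied to large multiples of $\bx$, gives $P\bx=0$.

Let $V$ be the kernel of the positive semidefinite real quadratic form $q(\bz)-\re\bz^{\T}P\bz$. It is a real subspace. It is nonzero, for otherwise $q$ could be scaled down. Suppose that $[K_q]$ and $[V]$ are not linked, and take a Hermitian form $r$ that is negative on $[K_q]$ and positive on $[V]$. By compactness, for small $\epsilon>0$ we have
$$
\max_K\,(q+\epsilon r)<\nu,\qquad q(\bz)+\epsilon r(\bz)\ge\re\bz^{\T}P\bz\quad\mbox{for all }\bz.
$$
Varying the phase of $\bz$ shows that $q+\epsilon r$ satisfies~\eqref{eq:dominate}, contrary to the choice of $q$. So the two round sets are linked. By Lemma~\ref{lem:meet} there is $\bz\in K_q\cap V$, and this vector satisfies $|\bz^{\T}P\bz|=q(\bz)=\nu$.
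\end{proof}

\section{Normed spaces that satisfy Banach's theorem}\label{sec:distance}

\subsection{The distance to a Hilbert space}

We now come to the complex counterpart of the theorem of Ben\'itez and Sarantopoulos~\cite{BS93}.

\begin{theorem}\label{thm:distance}
Let $X$ be a complex Banach space of any dimension. Suppose that every bounded symmetric bilinear form $P$ on $X$ satisfies
$$
\sup_{\|\bx\|_X\le1,\ \|\by\|_X\le1}|P(\bx,\by)|=\sup_{\|\bx\|_X\le1}|P(\bx,\bx)|.
$$
Then there is a positive definite Hermitian form $q$ on $X$ such that
\begin{equation}\label{eq:distance}
q(\bx)\le\|\bx\|_X^2\le2q(\bx),\quad\forall\,\bx\in X.
\end{equation}
The constant $2$ cannot be lowered in any dimension $n\ge2$.
\end{theorem}

The Banach property passes from a constraint set to its convex hull, because the left hand side of~\eqref{eq:banach} does not change. So the theorem also shows that the convex hull of any spanning constraint set with this property is within a factor $\sqrt2$ of a Hermitian ellipsoid. The key to the proof is the following estimate.

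\begin{lemma}\label{lem:half}
If a nonempty closed set $D$ is linked with a round set $C$, then there are unit vectors $\bv\in\wh D$ and $\bz\in\wh C$ with $|\bv^{\HH}\bz|^2\ge\frac12$.
\end{lemma}
\begin{proof}
Take $S$ as in~\eqref{eq:linked}, with all $\bx_i\ne0$, and intersect both sets with its range. Thus we may assume that $C$ spans $\C^n$. Let $\eta$ be the maximum of $|\bv^{\HH}\bz|$ over unit vectors $\bv\in\wh D$ and $\bz\in\wh C$.

Suppose that $C$ is of type (H) and that $\eta^2<\frac12$. The sets
$$
B_i:=\{[\bz]:|\bx_i^{\HH}\bz|>\eta\|\bx_i\|\|\bz\|\}
$$
are connected and avoid $C$. Any two of them intersect. Indeed, if $\bv,\bv'$ are unit vectors with $\bv^{\HH}\bv'\ge0$, then their normalized sum $\bz$ has $|\bv^{\HH}\bz|^2=|\bv'^{\HH}\bz|^2\ge\frac12$. Hence all the $[\bx_i]$ lie in a single one of the sets $\{q>0\}$ that define $C$. This gives $\tr(QS)>0$, whereas the vectors $\by_j$ give $\tr(QS)\le0$.

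Suppose now that $C=[V]$, and choose the phases so that $\by_j\in V$. Pad the two families in~\eqref{eq:linked} with zero vectors until they have the same length. There is then a unitary matrix $U$ with $\bx_i=\sum_jU_{ij}\by_j$. So $\bx_i=\ba_i+\ii\bb_i$, where
$$
\ba_i:=\sum_j(\re U_{ij})\by_j\in V,\qquad\bb_i:=\sum_j(\im U_{ij})\by_j\in V.
$$
Because $\re(U^{\HH}U)=I$, we have $\sum_i(\|\ba_i\|^2+\|\bb_i\|^2)=\sum_j\|\by_j\|^2=\tr S$. On the other hand,
$$
\|\bx_i\|^2=\bx_i^{\HH}\ba_i+\ii\,\bx_i^{\HH}\bb_i\le\eta\|\bx_i\|(\|\ba_i\|+\|\bb_i\|),
$$
so that $\|\bx_i\|^2\le2\eta^2(\|\ba_i\|^2+\|\bb_i\|^2)$. Summing over $i$ yields $\tr S\le2\eta^2\tr S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
First let $X=\C^n$. By compactness, there is a Hermitian form $q$ for which $q(\bx)\le\|\bx\|_X^2\le c^2q(\bx)$ holds with the least possible $c\ge1$. Choose coordinates in which $q(\bx)=\|\bx\|^2$, and define the nonempty closed sets
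\begin{equation}\label{eq:contacts}
C:=\{[\bx]:\|\bx\|_X=\|\bx\|\},\qquad D:=\{[\bx]:\|\bx\|_X=c\|\bx\|\}.
\end{equation}
These sets are linked; this is Ader's condition~\cite{A38}. Indeed, otherwise some Hermitian form $r$ is negative on $C$ and positive on $D$. For small $\epsilon>0$, the ratio $(q(\bx)+\epsilon r(\bx))/\|\bx\|_X^2$ then stays strictly between $c^{-2}$ and $1$, contrary to the choice of $c$.

Let $\bv\in\wh D$ with $\|\bv\|=1$. Take a linear functional $\ell$ with $\ell(\bv)=c$ and $|\ell(\bz)|\le\|\bz\|_X$ for all $\bz$. Since $|\ell(\bz)|\le c\|\bz\|$, we must have $\ell(\bz)=c\,\bv^{\HH}\bz$. Therefore
\begin{equation}\label{eq:support}
c\,|\bv^{\HH}\bz|\le\|\bz\|_X,\quad\forall\,\bz\in\C^n.
\end{equation}
In particular $|\bv^{\HH}\bz|\le1/c$ for all unit vectors $\bz\in\wh C$. The set $C$ is round by Proposition~\ref{prop:order} and Theorem~\ref{thm:general}. Lemma~\ref{lem:half} now gives $c^2\le2$.

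Next let $X$ be arbitrary, and let $Y$ be a finite-dimensional subspace of the dual space $X^*$. It is isometric to the dual of $X/Y_\perp$, where $Y_\perp$ is the common kernel of its elements. The quotient map sends the open unit ball of $X$ onto that of $X/Y_\perp$. Pulling back bilinear forms therefore shows that the quotient satisfies the hypothesis. By the finite-dimensional case and duality, $Y$ carries a Hermitian form $q_Y$ with $q_Y\le\|\cdot\|_{X^*}^2\le2q_Y$.

Take the pointwise limit of the $q_Y$ along an ultrafilter that refines the ordering of these subspaces by inclusion. The limit is a Hermitian form on $X^*$ with the same two bounds. Dualizing once more and restricting from $X^{**}$ to $X$ gives~\eqref{eq:distance}.

For sharpness, consider the norm $\max\{\|\bx'\|,|x_n|\}$ on $\C^{n-1}\times\C$. It is one of the known examples mentioned in Section~\ref{sec:introduction}, and it is also covered by Proposition~\ref{prop:two} below. The vectors $\be_1$, $\be_n$ and $\be_1\pm\be_n$ all have norm one. If $q\le\|\cdot\|_X^2\le c^2q$, then
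$$
2\ge q(\be_1+\be_n)+q(\be_1-\be_n)=2q(\be_1)+2q(\be_n)\ge4/c^2,
$$
and hence $c^2\ge2$.
\end{proof}

\subsection{A characterization of Euclidean norms}

Although Banach's theorem does not force a complex norm to be Euclidean, it does so if we impose it on the dual norm as well.

\begin{theorem}\label{thm:dual}
A norm on $\C^n$ comes from an inner product if and only if both its unit ball and the unit ball of its dual norm have the Banach property.
\end{theorem}
\begin{proof}
The `only if' part is Banach's theorem. For the converse, keep the notation of~\eqref{eq:contacts}. Up to conjugation, the dual unit ball is
$$
B^\circ:=\{\bw:|\bw^{\HH}\bz|\le\|\bz\|_X\mbox{ for all }\bz\},
$$
and it lies in the Euclidean ball of radius $c$. For a unit vector $\bv$, we have $c\bv\in B^\circ$ if and only if $[\bv]\in D$. One direction is~\eqref{eq:support}, and the other follows by taking $\bz=\bv$. Thus $D$ is a contact set of $B^\circ$, and it is round by Theorem~\ref{thm:general}. The round sets $C$ and $D$ are linked, so they intersect by Lemma~\ref{lem:meet}. This forces $c=1$.
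\end{proof}

\section{Applications}\label{sec:application}

The Banach property guarantees that separating the variables of a polynomial objective does not change the optimal value. We now use our criteria to decide this for some common constraints.

\subsection{Hermitian quadratic constraints and $p$-norms}

Two Hermitian constraints are known to be benign for complex semidefinite relaxation, by the rank-one decomposition of Huang and Zhang~\cite{HZ07}. A dimension count of a similar kind shows that they are also benign for the multilinear relaxation, in every order.

\begin{proposition}\label{prop:two}
Let $q_1,q_2$ be Hermitian forms, some real combination of which is positive definite, and let $\Delta\subset\R^2$ be compact and convex. If
$$
K:=\{\bx\in\C^n:(q_1(\bx),q_2(\bx))\in\Delta\}
$$
contains a nonzero vector, then it has the Banach property.
\end{proposition}
\begin{proof}
We work in the span of $K$. By Theorem~\ref{thm:general} and Proposition~\ref{prop:midpoint}, it suffices to check the midpoint property of each $[K_q]$. We may assume that $q(\bx)=\|\bx\|^2$ and $\max_Kq=1$. Let $\bx,\by\in K_q$ be linearly independent, and write $M=M(\bx,\by)$.

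Let $\Phi$ be the affine space of Hermitian matrices $S$ supported on $\C\bx+\C\by$ that satisfy $\tr(Q_jS)=\tr(Q_jM)$ for $j=1,2$. Its dimension is at least two. Its positive semidefinite part is compact and has $M$ as a relative interior point. Each relative boundary point is of the form $\bz\bz^{\HH}$, and $\bz\in K$ by the convexity of $\Delta$. So $\tr S\le1$ on the positive semidefinite part, with equality at $M$. It follows that $\tr S=1$ on all of $\Phi$.

The equation $\tr((\Pi(\bx)-\Pi(\by))S)=0$ holds at $M$, and hence along some straight line in $\Phi$ through $M$. This line leaves the positive semidefinite cone at two projectors from $[K_q]\cap G(\bx,\by)$, and $M$ lies between them.
\end{proof}

\begin{corollary}\label{cor:lp}
Let $n\ge2$ and $1\le p\le\infty$. The unit ball of the $p$-norm on $\C^n$ has the Banach property if and only if $p=2$, or $n=2$ and $p>2$.
\end{corollary}
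\begin{proof}
The case $p=2$ is Banach's theorem. For $n=2$ and $p>2$, apply Proposition~\ref{prop:two} with $q_j(\bx)=|x_j|^2$. For the converse, take $q(\bx)=\|\bx\|^2$. If $p<2$, then $[K_q]=\{[\be_1],\dots,[\be_n]\}$, which is disconnected. If $p>2$, then $[K_q]=\{[\bx]:|x_1|=\dots=|x_n|\}$. Averaging over the signs of the entries shows that this set is linked with $\{[\be_1],\dots,[\be_n]\}$. If it is round, Lemma~\ref{lem:half} gives $1/n\ge1/2$.
\end{proof}

\subsection{Radar waveform design}

In ambiguity function shaping~\cite{ADJZ13,JLZ16}, one minimizes a disturbance power $\phi(\bs)=(\bs\otimes\bs)^{\HH}F(\bs\otimes\bs)$, where $F$ is Hermitian. The code $\bs\in\C^n$ has unit energy and must stay close to a reference code $\bs^0$:
\begin{equation}\label{eq:radar}
\min\left\{\phi(\bs):\|\bs\|=1,\ \|\bs-\bs^0\|^2\le\gamma\right\}.
\end{equation}
Assume that the model is feasible. We show that its similarity constraint can be kept exactly, with no penalty term. Since $\phi$ is phase-invariant, the feasible set may be replaced by
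$$
K:=\{\bs:\|\bs\|=1,\ |\bs^{\HH}\bs^0|\ge\kappa\},\qquad\kappa:=\max\left\{0,\ \tfrac12(1+\|\bs^0\|^2-\gamma)\right\}.
$$
The set $[K]$ is round, being defined by the single form $\kappa^2\|\bs\|^2-|\bs^{\HH}\bs^0|^2$. If $\lambda$ is at least the largest eigenvalue of $F$, then $\lambda\|\bs\|^4-\phi(\bs)=\sum_k|\HI_k(\bs,\bs)|^2$ for some symmetric $\HI_k$. Put $\G:=\sum_k\ov{\HI_k}\otimes\HI_k$. By Theorem~\ref{thm:sphere} and Proposition~\ref{prop:order}, the optimal value of~\eqref{eq:radar} equals
$$
\lambda-\max_{\bs^1,\dots,\bs^4\in K}\re\G(\ov{\bs^1},\ov{\bs^2},\bs^3,\bs^4).
$$

A bound on the peak power behaves differently, and has a sharp threshold.

\begin{proposition}\label{prop:peak}
For $1/n\le a\le1$, the set $\{\bs\in\C^n:\|\bs\|=1,\ |s_j|^2\le a\mbox{ for all }j\}$ has the Banach property if and only if $a\ge\frac12$.
\end{proposition}
\begin{proof}
If $a\ge\frac12$, the cones $|s_j|^2>a\|\bs\|^2$ are pairwise disjoint, and Theorem~\ref{thm:sphere} applies. Conversely, the set contains all unit vectors with entries of equal modulus, so its image in $\PP^{n-1}$ is linked with $\{[\be_1],\dots,[\be_n]\}$. If that image is round, Lemma~\ref{lem:half} gives $a\ge\frac12$.
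\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have characterized the complex constraint sets on which Banach's theorem holds in all orders. On the sphere there is an explicit list. For general sets there is a necessary and sufficient condition on the contact sets, and it confines the norms in question to within a factor $\sqrt2$ of Euclidean ones. Table~\ref{table} collects the results.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l p{78mm} l|}
\hline
Sec. & Subject & Results\\ \hline
\ref{sec:preparation} & Order two implies all orders & Prop.~\ref{prop:order}\\
\ref{sec:sphere} & Classification on the unit sphere & Theorem~\ref{thm:sphere}\\
\ref{sec:general} & Criterion for general constraint sets & Theorem~\ref{thm:general}\\
\ref{sec:distance} & Sharp distance to a Hilbert space & Theorem~\ref{thm:distance}\\
\ref{sec:distance} & A norm on $\C^n$ together with its dual & Theorem~\ref{thm:dual}\\
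\ref{sec:application} & Two Hermitian constraints and $p$-norms & Prop.~\ref{prop:two}, Cor.~\ref{cor:lp}\\
\ref{sec:application} & Peak power constraints & Prop.~\ref{prop:peak}\\ \hline
\end{tabular}
\end{center}
\caption{Results on the Banach property}
\label{table}
\end{table}

Two questions are not settled here. All our necessary conditions come from matrices, so we have not characterized the sets on which~\eqref{eq:banach} holds for one fixed order $d\ge3$ only. Also, the proofs rely on exact equality in~\eqref{eq:banach}. It would be interesting to know whether there is an $\epsilon>0$ such that a complex Banach space is isomorphic to a Hilbert space as soon as its bilinear polarization constant is at most $1+\epsilon$.

\end{document}
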